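# Cutting Matchings via Vector Balancing: $(\Delta+O(1))$-Edge Coloring of Simple Graphs in Polylogarithmic LOCAL Time

Claude

*Autonomous unpublished manuscript*

## Abstract

By Vizing's theorem, the edges of a simple graph of maximum degree $\Delta$ can be partitioned into $\Delta+1$ matchings. In the LOCAL model, the known algorithms that come within an additive constant of this bound take $\operatorname{poly}(\Delta,\log n)$ rounds. The known algorithms that take $\operatorname{poly}(\log n)$ rounds at every degree use $\Delta+\tilde O(\sqrt\Delta)$ colors or more. The strongest randomized lower bound, $\Omega(\sqrt{\log n})$, comes from the self-reduction technique of Khoury and Schild.

We show that there is an absolute constant $C$ such that every simple graph can be edge colored with $\Delta+C$ colors in $\operatorname{poly}(\log n)$ deterministic LOCAL rounds, for all $\Delta$. The constant $C$ and the exponent of the logarithm are large, and we do not reach $\Delta+1$.

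The main ingredient is a way to cut a fractional matching with edge weights at most $\eta$ into bipartite pieces of polylogarithmic diameter. When $\eta$ is below an inverse polylogarithmic threshold, the cut changes the load of a vertex by only $O(\eta)$ in expectation, where independent choices would change it by about $\sqrt\eta$. We make the choices by vector balancing and then apply one step of matrix scaling, which squares the error.

## 1 Introduction

An edge coloring is a partition of the edges of a graph into matchings. A graph of maximum degree $\Delta$ needs $\Delta$ colors, and Vizing [22] proved that $\Delta+1$ suffice if the graph is simple. We ask how closely this bound can be approached in the LOCAL model. There, the $n$ vertices have unique $O(\log n)$-bit identifiers and know $n$ and $\Delta$. They exchange unbounded messages with their neighbors in synchronous rounds, and local computation is free.

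Two lines of work address the question. The first keeps the number of rounds polylogarithmic and reduces the number of colors. It includes the nibble algorithm of Dubhashi, Grable, and Panconesi [8] and the deterministic algorithms of Ghaffari, Kuhn, Maus, and Uitto [11]. To our knowledge, its best bound for unrestricted degree is $\Delta+\tilde O(\sqrt\Delta)$ colors, due to Chang, He, Li, Pettie, and Uitto [6].

The second line keeps the number of colors nearly optimal and reduces the number of rounds. Su and Vu [21] obtained $\Delta+2$ colors, and Bernshteyn [4] obtained $\Delta+1$ colors, in $\operatorname{poly}(\Delta,\log n)$ rounds. Later work [7, 5] improved the dependence on $n$, but the dependence on $\Delta$ remains polynomial. This has a structural cause. Some partial $(\Delta+O(1))$-colorings can be extended to one more edge only by recoloring edges at distance $\Omega(\Delta\log(n/\Delta))$ [6].

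Lower bounds against arbitrary algorithms are much smaller. Khoury and Schild [14] introduced the *vertex survival probability* of a matching algorithm, which is the probability that a given vertex stays unmatched. They proved that it is at least $2^{-O(r)}$ after $r$ rounds on regular graphs of high girth. In a $(\Delta+O(1))$-edge coloring of a regular graph, a typical color misses only an $O(1/\Delta)$ fraction of the vertices. Balliu, Casagrande, d'Amore, and Olivetti [1] used this connection to prove an $\Omega(\min\{\log\Delta,\log_\Delta n\})$ lower bound for such colorings.

It was not known whether graphs with short cycles present a much larger obstacle, even for a single color. Khoury, Purohit, Schild, and Wang [13] match all but an $\varepsilon$ fraction of the vertices of a regular graph in $O(\log(1/\varepsilon))$ rounds when $\varepsilon\ge\Delta^{-c}$, for a small constant $c$. At $\varepsilon=\Theta(1/\Delta)$, their round bound is again polynomial in $\Delta$.

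**Our Contribution:** We show that a constant number of extra colors removes the polynomial dependence on $\Delta$.

**Theorem 1.** *There are an absolute constant $C$ and a deterministic LOCAL algorithm that properly colors the edges of every simple $n$-vertex graph of maximum degree $\Delta$ with $\Delta+C$ colors in $(\log n)^{O(1)}$ rounds. The exponent does not depend on $\Delta$.*

We have not optimized $C$ or the exponent. The algorithm uses large messages, and the case $C=1$ remains open.

**Implications:**

- **(I1)** The number of extra colors achievable in polylogarithmic time at all degrees drops from $\tilde O(\sqrt\Delta)$ to $O(1)$.
- **(I2)** For $\Delta=n^{\Omega(1)}$, the round bound for $\Delta+O(1)$ colors drops from polynomial in $n$ to polylogarithmic. In particular, the recoloring barrier of [6] does not apply to general algorithms.
- **(I3)** Together with the $\Omega(\sqrt{\log n})$ bound of [1], Theorem 1 shows that the worst-case complexity of $(\Delta+C)$-edge coloring is $(\log n)^{\Theta(1)}$, with or without randomness.
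- **(I4)** In a simple $\Delta$-regular graph, a color drawn with shared randomness gives a matching with vertex survival probability $C/(\Delta+C)$. Odd cliques show that $\Theta(1/\Delta)$ is the best general guarantee, regardless of the number of rounds.

**Roadmap:** Section 2 explains the ideas, and Section 3 collects notation and tools. Section 4 derives Theorem 1 from a fractional decomposition theorem. Section 5 proves that theorem and contains the cutting lemma on which it rests.

## 2 Technical Overview

**Prior Techniques:** The nibble method makes independent random choices, so degrees fluctuate by about $\sqrt\Delta$, and the palette has to absorb these fluctuations. Vizing chains avoid the loss, but they start from an arbitrary partial coloring, which may be hard to extend.

Both difficulties appear in a long cycle in which each vertex is replaced by $\Delta/2$ copies and each edge by a complete bipartite graph. If a perfect matching uses $a$ edges between two consecutive groups, it uses $\Delta/2-a$ edges between the next two. Distant parts of the graph must therefore agree on $a$ almost exactly, for nearly every color.

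**Our Technique:** We split a regular graph into polylogarithmically many *layers* and a remainder of polylogarithmic degree. Each layer is bipartite and has components of small diameter, so Kőnig's theorem colors it optimally and locally. The remainder is colored by Bernshteyn's algorithm.

Reducing edge coloring to bipartite subgraphs is an old idea; see Karloff and Shmoys [12] and Ferber and Jain [9]. The difficulty here is accuracy. Whenever a vertex has less than the maximum degree of a layer, it wastes colors, and its waste over *all* layers must be $O(1)$.

We first construct the layers fractionally. Putting weight $\eta=1/\Delta$ on each edge gives a fractional perfect matching. We want to change it so that its support becomes bipartite with small components, while each load changes by $O(\eta)$. Simplicity of the graph is what keeps the weight between any two vertices small.

### 2.1 Warmup: Squaring the Error

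Consider a fractional perfect matching $x$ between two sides $A$ and $B$. Suppose each $u\in A$ either leaves or doubles its weights, so that its edges are multiplied by $\xi_u\in\{0,2\}$. The load of $v\in B$ becomes $1+b_v$, where $b_v=\sum_u x_{uv}(\xi_u-1)$ is typically of order $\sqrt\eta$.

Let $v$ divide its weights by $1+b_v$, as in one step of Sinkhorn's matrix scaling [20]. Its load is now exactly $1$. The load of a remaining vertex $u\in A$ is

$$2\Big(1-\sum_v x_{uv}b_v+\sum_v x_{uv}\frac{b_v^2}{1+b_v}\Big).$$

The quadratic term has order $\eta$. With independent choices the linear term can still have order $\sqrt\eta$, as it does in a complete bipartite graph.

However, $b$ is a signed sum of vectors of Euclidean length at most $\sqrt\eta$. Vector balancing [2, 3] chooses the signs so that $b$ has size $O(\sqrt\eta)$ in every fixed unit direction. The vector $(x_{uv})_v$ also has length at most $\sqrt\eta$, so the linear term becomes $O(\eta)$.

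### 2.2 Refinement: A Constant Number of Extra Colors

The warmup lets each vertex choose one of several overlapping bipartite subgraphs, which we call *sheets*. Three further ideas keep the total error constant.

1. We first make the support four-partite with independent labels. An explicit correction cancels the linear error of this step. A four-partite graph is the union of only two sheets.
2. To obtain small components, we use overlapping regions as sheets. This costs polylogarithmic factors, but only near the overlaps, and a given vertex is rarely near one.
3. We subtract the layers while they are still fractional. All remaining edge weights then decay geometrically, and so do the errors of later layers.

Finally, we round the layers. Each vertex grants a constant number of *exemptions* to random layers, each allowing its degree in that layer to be smaller by one. These exemptions absorb the remaining errors.

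## 3 Preliminaries

### 3.1 Notation

Let $G=(V,E)$ be simple with at most $n$ vertices, and let $L=\lceil\log_2 n\rceil$. We assume that $n$ exceeds a large absolute constant. Distances are measured in $G$, and $B(v,\rho)$ is the ball of radius $\rho$ around $v$.

An event holds *with high probability* (w.h.p.) if it fails with probability at most $n^{-c}$, for a sufficiently large fixed $c$. Hidden constants may depend on $c$. We take union bounds over polynomially many events without comment.

A *weighting* is a map $x:E\to\mathbb R_{\ge0}$. Its *load* at $v$ is $x(v)=\sum_{e\ni v}x_e$. It is *$\eta$-spread* if $x_e\le\eta$ for all $e$. In that case

$$\sum_{e\ni v}x_e^2\le\eta\,x(v).\tag{1}$$

A weighting is *confined* if its support is bipartite and any two vertices in one component of the support are at distance at most $L^{16}$.

### 3.2 Other Results

**Fact 1 (Exponential shifts [16, 15]).** *For $0<\beta\le1$, there is a random partition of $V$ into clusters such that, for all $v,\rho$ and integers $j\ge1$,*

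$$\Pr[B(v,\rho)\text{ meets more than }j\text{ clusters}]\le(1-e^{-2\beta\rho})^j.$$

*W.h.p., the clusters have diameter $O(L/\beta)$ and are computed in $O(L/\beta)$ rounds.*

We analyze this exact distribution and count a violation of the diameter or round bound as a failure.

**Fact 2 (Gram–Schmidt walk [3]).** *Let $\mathbf a_1,\dots,\mathbf a_N$ have Euclidean norm at most $1$, and let $p\in[0,1]^N$. There is a random $X\in\{0,1\}^N$ with $\mathbf EX=p$ such that, for every vector $\psi$,*

$$\mathbf E\exp\Big\langle\psi,\sum_i(X_i-p_i)\mathbf a_i\Big\rangle\le\exp\big(O(\|\psi\|^2)\big).$$

**Fact 3 (Hypercontractivity [17, Chapter 9]).** *If $f$ is a polynomial of constant degree $D$ in independent uniform signs, then w.h.p. $|f|=O(L^{D/2})(\mathbf Ef^2)^{1/2}$.*

**Fact 4 (Adaptive Chernoff bound).** *Let $X_1,\dots,X_t\in[0,B]$ be revealed in order, and let $m_1,\dots,m_t$ be fixed. If each $X_i$ has conditional mean at most $m_i$ given the past, then w.h.p. $\sum X_i\le2\sum m_i+O(BL)$. If each has conditional mean at least $m_i$, then w.h.p. $\sum X_i\ge\frac12\sum m_i-O(BL)$.*

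This follows from Markov's inequality and the bounds $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$.

**Fact 5 (Degree-constrained subgraphs).** *Let $H$ be bipartite with sides $A,B$, and let $0\le\ell(v)\le q$ be integers. Suppose that*

$$\sum_{u\in S}\ell(u)\le q|T|+e_H(S,B\setminus T)\qquad\text{for all }S\subseteq A,\ T\subseteq B,$$

*and that the same holds with the sides exchanged. Then $H$ has a spanning subgraph in which each vertex $v$ has degree in $[\ell(v),q]$.*

This is Hoffman's circulation theorem [19], applied to the usual flow network of $H$.

**Fact 6 (Bernshteyn [4]).** *A simple graph of maximum degree at most $\Delta$ can be $(\Delta+1)$-edge colored in $\operatorname{poly}(\Delta,\log n)$ deterministic rounds.*

**Fact 7 (Derandomization [10, 18]).** *If a locally checkable problem can be solved w.h.p. in $\operatorname{poly}(\log n)$ LOCAL rounds, then it can be solved deterministically in $\operatorname{poly}(\log n)$ rounds.*

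### 3.3 Local Vector Balancing

In the next lemma, every item and every coordinate is located at a vertex. A *test vector* is a vector supported on the coordinates located in some ball of radius $1$.

**Lemma 1.** *Suppose each item $a$ has at most $m$ options $o$, a probability distribution $(p_{a,o})_o$, and vectors $\mathbf v_{a,o}$ of norm at most $\nu$, supported within distance $1$ of $a$. In $O(L)$ rounds, w.h.p., the items can choose options $o(a)$ with these marginal distributions so that*

$$Y=\sum_a\Big(\mathbf v_{a,o(a)}-\sum_op_{a,o}\mathbf v_{a,o}\Big)$$

*satisfies, for each fixed test vector $\psi$,*

$$\mathbf E\langle\psi,Y\rangle^2=O(m\nu^2\|\psi\|^2),\qquad |\langle\psi,Y\rangle|=O(L\sqrt m\,\nu\|\psi\|)\ \text{ w.h.p.}$$

*Proof.* Apply Fact 1 with $\beta=1$. Each cluster gathers its items and decides them independently of the other clusters, in $m$ steps of local computation.

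In step $j$, an undecided item takes option $j$ with probability $q=p_{a,j}/\sum_{o\ge j}p_{a,o}$. Let $X$ indicate this event, and let $\bar{\mathbf v}$ be the $p$-weighted mean of the item's later options (zero if they have no mass). The conditional mean of the item's vector changes by $(X-q)(\mathbf v_{a,j}-\bar{\mathbf v})$. The difference vectors have norm at most $2\nu$, and the cluster draws all indicators of the step jointly by Fact 2.

The marginals are correct. Conditioning step by step shows that the contribution $Y_S$ of a cluster $S$ satisfies $\mathbf E\exp\langle\psi,Y_S\rangle\le\exp(O(m\nu^2\|\psi\|^2))$ for every $\psi$.

For a test vector, only the $N$ clusters meeting one ball of radius $2$ contribute. Given the partition, $\langle\psi,Y\rangle$ is therefore subgaussian with variance proxy $O(Nm\nu^2\|\psi\|^2)$. By Fact 1, $\mathbf EN=O(1)$, and $N=O(L)$ w.h.p. Both bounds follow. ∎

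## 4 Proof of Theorem 1

The proof rests on the following decomposition, which we establish in Section 5.

**Theorem 2.** *There is an absolute integer constant $C_0$ with the following property. Let $G$ be simple and $\Delta$-regular with $\Delta\ge L^{100}$. There are numbers $1\le k\le L^{15}$ and $d_1,\dots,d_k\ge L^{86}$, depending only on $n$ and $\Delta$, with*

$$\Delta-L^{100}\le\sum_i d_i\le\Delta,$$

*and a $\operatorname{poly}(L)$-round randomized algorithm that w.h.p. finds confined weightings $z^1,\dots,z^k$ such that:*

1. *$\sum_i z^i_e\le1$ for every edge $e$;*
2. *for every vertex $v$, the deficits $\mu_i(v)=d_i-z^i(v)$ are nonnegative and satisfy $\sum_i\mu_i(v)\le C_0$.*

In Sections 4.1 and 4.2, we fix such a graph and such weightings.

### 4.1 Assigning Edges to Layers

Split $E$ into $E_0$ and $E_1$ by independent fair coins. We round the two halves independently, so that each half can later correct the error of the other.

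For each $a\in\{0,1\}$, apply Lemma 1 with the edges of $E_a$ as items, each located at one of its endpoints. The edge $e=uv$ chooses layer $i$ with probability $z^i_e$, and chooses no layer with the remaining probability. The vector for layer $i$ has ones at the coordinates $(u,i)$ and $(v,i)$. The vector for no layer is zero.

Let $H^i_a$ consist of the edges of $E_a$ that choose $i$, and let $H^i=H^i_0\cup H^i_1$. Define the rounding errors

$$b^i_a(v)=\deg_{H^i_a}(v)-\sum_{e\in E_a,\ e\ni v}z^i_e.$$

Independently, each vertex $v$ chooses its exemptions. It draws $\omega_v$ uniformly from $[0,1)$ and sets

$$s_i(v)=\lfloor\omega_v+M_i(v)\rfloor-\lfloor\omega_v+M_{i-1}(v)\rfloor,\qquad M_i(v)=\sum_{j\le i}\big(\mu_j(v)+1/k\big).$$

These are nonnegative integers satisfying

$$\mathbf Es_i(v)=\mu_i(v)+1/k,\qquad\sum_i s_i(v)\le C_0+1.\tag{2}$$

**Proposition 1.** *W.h.p., the following hold for every layer, every vertex $v$, and $a\in\{0,1\}$. We omit the layer index.*

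1. $|b_a(v)|\le L^9$.
2. $|\deg_{H_a}(v)-d/2|\le L\sqrt d$.
3. $\big|\sum_{u\in N_{H_a}(v)}b_{1-a}(u)\big|\le L^9\sqrt d$.
4. $\big|\sum_{u\in N_H(v)}(s(u)-\mu(u)-1/k)\big|\le L\sqrt d$.

*Proof.* The first bound is Lemma 1 with $m=k+1$, $\nu=\sqrt2$, and a coordinate test vector.

The squares of the weights at $v$ sum to at most $d$. By Hoeffding's inequality, the weight of $E_a$ at $v$ is $(d-\mu(v))/2\pm O(\sqrt{dL})$. Together with the first bound, this gives the second.

For the third, condition on the split and on the rounding of $E_a$. The indicator of $N_{H_a}(v)$ in this layer's coordinates is then a fixed test vector, of norm at most $\sqrt d$ by the second bound. Apply Lemma 1 to the independent rounding of $E_{1-a}$.

For the fourth, condition on $H$. The sum has at most $2d$ independent, bounded terms of mean zero, so Hoeffding's inequality applies. ∎

### 4.2 Finding an Almost Regular Subgraph in Each Layer

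Let $q_i=\lfloor d_i\rfloor-L^{10}$.

**Proposition 2.** *If the conclusions of Proposition 1 hold, then each $H^i$ has a subgraph $F^i$ with*

$$q_i-s_i(v)\le\deg_{F^i}(v)\le q_i\qquad\text{for all }v\in V.$$

*Proof.* Omit the layer index. The graph $H$ lies in the support of $z$, so it is bipartite. Let its sides be $A$ and $B$. For $u\in A$, put $h(u)=s(u)-\mu(u)-1/(2k)$. For an edge $uv\in H_a$ with $u\in A$, define

$$f_{uv}=\frac{q-2b_{1-a}(u)-2b_{1-a}(v)-h(u)}{d}.$$

Since $|b_a|\le L^9$ and $h=O(1)$, we have $0\le f_{uv}\le1$.

We compute the load of $f$ at a vertex $w$ term by term. Put $\delta=L^{10}/\sqrt d\le L^{-33}$, and recall that $\deg_H(w)=d-\mu(w)+b_0(w)+b_1(w)$.

- The terms $q/d$ contribute $q-\mu(w)+b_0(w)+b_1(w)+O(\delta)$.
- The terms containing $w$'s own errors contribute $-b_0(w)-b_1(w)+O(\delta)$, by bounds 1 and 2.
- The terms containing the neighbors' errors contribute $O(\delta)$, by bound 3.
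- The terms containing $h$ contribute $-h(w)+O(\delta)$ if $w\in A$. If $w\in B$, they contribute $-1/(2k)+O(\delta)$, by bound 4.

As $1/k\ge L^{-15}$, we obtain, for $u\in A$ and $v\in B$,

$$f(u)=q-s(u)+\frac1{2k}+O(\delta)\ge q-s(u),\qquad f(v)=q-\mu(v)-\frac1{2k}+O(\delta)\le q.$$

Thus, for $S\subseteq A$ and $T\subseteq B$,

$$\sum_{u\in S}(q-s(u))\le\sum_{u\in S}f(u)\le q|T|+e_H(S,B\setminus T).$$

The same construction with $A$ and $B$ exchanged gives the other family of inequalities in Fact 5. ∎

### 4.3 Completing the Coloring

*Proof of Theorem 1.* We first make the graph regular. Take $2\Delta$ copies of it, and join the copies of each vertex $v$ by a simple $(\Delta-\deg v)$-regular graph. The result is simple and $\Delta$-regular, and it has at most $2n^2$ vertices. Each original vertex simulates its copies with no loss of rounds. From now on, $n$ and $L$ refer to this graph.

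If $\Delta<L^{100}$, or if $n$ is bounded by an absolute constant, apply Fact 6. Otherwise, run the algorithms of Theorem 2 and Section 4.1.

Each $z^i$ is confined. Hence each component of $H^i$ can gather its edges and exemptions in $O(L^{16})$ rounds and find its part of $F^i$. By Kőnig's theorem, it can color that part with $q_i$ colors. Different layers use disjoint palettes, for a total of $Q=\sum_i q_i$ colors.

By Proposition 2 and (2), the uncolored edges form a graph of maximum degree at most

$$\Delta'=\Delta-Q+C_0+1\le L^{100}+k(L^{10}+1)+C_0+1\le2L^{100}.$$

Fact 6 colors them with $\Delta'+1$ new colors in $\operatorname{poly}(L)$ rounds. Altogether we use $\Delta+C_0+2$ colors.

This algorithm succeeds w.h.p. Proper edge coloring with a given palette is locally checkable, so Fact 7 makes it deterministic. ∎

## 5 Fractional Layers (Proof of Theorem 2)

To compare a weighting $y$ with a weighting $x$, we count both the load error of a vertex and the weighted errors of its neighbors:

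$$\operatorname{err}(u)=|y(u)-x(u)|+\sum_v y_{uv}\,|y(v)-x(v)|.$$

Theorem 2 follows by repeated use of the next lemma.

**Lemma 2 (Cutting).** *There are absolute constants $C_1\ge1$ and $0<c_1<1$ with the following property. Let $x$ be $\eta$-spread with all loads in $[0.9,1.1]$, where $\eta\le L^{-50}$. A $\operatorname{poly}(L)$-round algorithm computes a weighting $y$, and has a success event $\mathcal E$ that holds w.h.p., such that:*

1. *On $\mathcal E$, $y$ is confined, $y_e\le L^{12}x_e$ for all $e$, and $\operatorname{err}(u)\le L^{12}\eta$ for all $u$.*
2. *$\mathbf E[\mathbf 1_{\mathcal E}\operatorname{err}(u)]\le C_1\eta$ for each $u$.*
3. *$\Pr[\mathcal E\text{ and }y_e\ge x_e/2]\ge c_1$ for each $e$.*

*Proof of Theorem 2 given Lemma 2.* Set

$$\theta=L^{-14},\qquad\Delta_t=(1-\theta)^t\Delta,\qquad d_t=\theta\Delta_t,\qquad\gamma_t=2e^{-c_1\theta t/4}.$$

Let $k$ be the first index with $\Delta_k<L^{100}$. In this proof we number the layers $0,\dots,k-1$. Then $1\le k\le L^{15}$, each $d_t\ge L^{86}$, and $\sum_{t<k}d_t=\Delta-\Delta_k$, as required.

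**The process:** Start with $w^0_e=1$ for all edges. In phase $t$, apply Lemma 2 to $x^t=w^t/\Delta_t$ with $\eta=\gamma_t/\Delta_t$. Call the result $y^t$, and put

$$\hat z^t=d_ty^t,\qquad w^{t+1}=w^t-\hat z^t.$$

A successful phase has $\hat z^t\le L^{12}\theta w^t\le w^t$, so weights stay nonnegative. Write $r_t(v)=w^t(v)-\Delta_t$ and $C_2=8C_1+1$. We claim that w.h.p., for all $t\le k$,

$$w^t_e\le\gamma_t\ \text{ for all }e,\qquad|r_t(v)|\le C_2\gamma_t\ \text{ for all }v.\tag{3}$$

These bounds hold at $t=0$, and they imply the hypotheses of Lemma 2 in phase $t$.

Let $\varepsilon_t(v)$ be $d_t$ times the value of $\operatorname{err}(v)$ in phase $t$. Call a phase *good for $e$* if $y^t_e\ge x^t_e/2$. For the analysis, stop at the first failed phase or the first violation of (3). From then on, including the failed phase, set $\varepsilon_t=0$ and regard every phase as good. Conditioned on any past, a phase is then good for $e$ with probability at least $c_1$, and

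$$0\le\varepsilon_t(v)\le L^{12}\theta\gamma_t,\qquad\mathbf E[\varepsilon_t(v)\mid\text{past}]\le C_1\theta\gamma_t.\tag{4}$$

**The weights decay:** A good phase multiplies the weight of $e$ by at most $1-\theta/2$. By Fact 4, w.h.p. at least $c_1t/2-O(L)$ of the first $t$ phases are good for $e$. If the process reaches time $t$, then

$$w^t_e\le\exp\big(-c_1\theta t/4+O(\theta L)\big)\le\gamma_t.$$

**The loads stay accurate:** We have $|\hat z^t(v)-\theta w^t(v)|\le\varepsilon_t(v)$. Hence $|r_{t+1}(v)|\le(1-\theta)|r_t(v)|+\varepsilon_t(v)$, and

$$|r_t(v)|\le\sum_{j<t}(1-\theta)^{t-1-j}\varepsilon_j(v).$$

Note that $(1-\theta)^{t-1-j}\gamma_j\le2\gamma_te^{-\theta(t-j)/2}$. By (4), each summand is at most $2\gamma_t/L^2$, and the bounds on the conditional means sum to at most $4C_1\gamma_t$. Fact 4 gives

$$|r_t(v)|\le8C_1\gamma_t+O(\gamma_t/L)\le C_2\gamma_t.$$

Thus w.h.p. there is no first violation of (3), and the process never stops early. Since $\sum_t\theta\gamma_t=O(1)$, another use of (4) and Fact 4 gives, w.h.p.,

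$$\sum_t\varepsilon_t(v)=O(1)\qquad\text{for all }v.\tag{5}$$

**Removing excess load:** Let $\lambda_t(v)=|\hat z^t(v)-d_t|$. Then

$$\lambda_t(v)\le C_2\theta\gamma_t+d_t|y^t(v)-x^t(v)|\le1.$$

The final layers are

$$z^t_{uv}=\hat z^t_{uv}\Big(1-\frac{\lambda_t(u)+\lambda_t(v)}{d_t}\Big).$$

They are confined, and they sum to at most $1$ on each edge. Their loads satisfy $z^t(u)\le(d_t+\lambda_t(u))(1-\lambda_t(u)/d_t)\le d_t$. Using $y^t(u)\le2$, we also have

$$d_t-z^t(u)\le3\lambda_t(u)+\sum_v y^t_{uv}\lambda_t(v)\le3\varepsilon_t(u)+5C_2\theta\gamma_t.$$

By (5), these deficits sum to at most an absolute constant $C_0$. ∎

It remains to prove Lemma 2. Section 5.1 makes the support four-partite. Section 5.2 shows how vertices choose among bipartite sheets, and Section 5.3 combines the two.

### 5.1 Making the Support Four-Partite

Each vertex $v$ draws two independent uniform signs. We call $(\sigma_v,\tau_v)$ its *label*.

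**Lemma 3.** *Let $x$ be as in Lemma 2. From the labels, one can compute in $O(L)$ rounds real numbers $x'_e$ such that:*

1. *$x'_e=0$ if the endpoints of $e$ have the same label. W.h.p., $x_e\le x'_e\le2x_e$ for all other edges.*
2. *For each $u$, $\mathbf E(x'(u)-x(u))^2=O(\eta^2)$, and w.h.p. $|x'(u)-x(u)|=O(L^4\eta)$.*

*Proof.* Represent the labels by the corners of a regular tetrahedron:

$$g_v=\tfrac1{\sqrt3}(\sigma_v,\ \tau_v,\ \sigma_v\tau_v).$$

Then $1-\langle g_u,g_v\rangle$ is $0$ for equal labels and $4/3$ for different labels. Both $g_v$ and the matrix $Q_v=g_vg_v^{\mathsf T}-I/3$ have mean zero.

Let $P_{uv}=x_{uv}/x(u)$, with $P_{uv}=0$ for non-edges. This matrix is stochastic with entries at most $2\eta$, and so is each of its positive powers. Set

$$K=\sum_{j=0}^{L}3^{-j}P^{j+1},\qquad\varphi_u=\sum_wK_{uw}g_w.$$

The entries of $K$ are at most $3\eta$, and its row sums are at most $3/2$. Hence the rows of $P$ and of $K$ have squared norm $O(\eta)$. Define

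$$x'_{uv}=x_{uv}\big(1-\langle g_u,g_v\rangle\big)\big(1+\langle g_u,\varphi_u\rangle+\langle g_v,\varphi_v\rangle\big).$$

This is computable in $O(L)$ rounds. By Hoeffding's inequality, $\|\varphi_u\|=O(\sqrt{\eta L})$ w.h.p., which proves part 1.

For part 2, expand the product and substitute $g_vg_v^{\mathsf T}=I/3+Q_v$:

$$
\begin{aligned}
\frac{x'(u)}{x(u)}-1={}&\big\langle g_u,\ \varphi_u-(Pg)_u-\tfrac13(P\varphi)_u\big\rangle-\langle g_u,(Pg)_u\rangle\langle g_u,\varphi_u\rangle\\
&+\sum_vP_{uv}\langle g_v,\varphi_v\rangle-\Big\langle g_u,\sum_vP_{uv}Q_v\varphi_v\Big\rangle.
\end{aligned}
$$

We show that each of the four terms has second moment $O(\eta^2)$.

Since $K-P-\frac13PK=-3^{-L-1}P^{L+2}$, the first term has absolute value at most $3^{-L-1}$. This is at most $\eta$, because the load assumption forces $\eta\ge0.9/n$.

The second term has absolute value at most $\|(Pg)_u\|\,\|\varphi_u\|$. Each factor is the norm of a sum of independent mean-zero vectors whose squared lengths total $O(\eta)$. Each therefore has fourth moment $O(\eta^2)$, and Cauchy–Schwarz applies.

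The coordinates of $g_u$ are bounded. The last two terms are therefore bounded by the sum of the absolute values of $O(1)$ expressions of the form

$$\sum_{v,w}P_{uv}K_{vw}\,\alpha(g_v)\,\alpha'(g_w),$$

where $\alpha$ and $\alpha'$ have mean zero and absolute value at most $1$. The terms with $v=w$ total at most $3\eta$ in absolute value. The other terms have mean zero, and two of them are uncorrelated unless they involve the same unordered pair $\{v,w\}$. Their sum thus has second moment at most

$$2\sum_vP_{uv}^2\sum_wK_{vw}^2=O(\eta^2).$$

This proves the second moment bound. Finally, $x'(u)-x(u)$ is a polynomial of degree at most $8$ in the signs, so Fact 3 gives the high-probability bound. ∎

### 5.2 Choosing One Sheet at Each Vertex

**Definition (Sheets).** Let $0<p\le1/2$. A family of weightings $(x^j)$ is an *$(\eta,p)$-family of sheets* if:

- each $x^j$ is $\eta$-spread, and each nonzero load $x^j(v)$ is at least $p$;
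- the sum $x=\sum_jx^j$ has all loads in $[1/2,2]$;
- $V$ is partitioned into four groups, possibly empty, and the support of each sheet is bipartite with sides that are unions of groups.

A vertex $v$ *lies in* sheet $j$ if $x^j(v)>0$, so it lies in at most $2/p$ sheets. Each vertex knows its group, its incident weights, and the sides of its sheets.

**Lemma 4.** *Given an $(\eta,p)$-family of sheets with $\eta\le(p/L)^{20}$, an $O(L)$-round algorithm chooses a sheet $j(v)$ for each vertex and computes a weighting $y$. It has a success event $\mathcal E$ that holds w.h.p., and:*

1. *On $\mathcal E$, $y_{uv}=0$ if $j(u)\ne j(v)$. If $j(u)=j(v)=j$, then $x^j_{uv}/2\le y_{uv}\le8p^{-2}x^j_{uv}$.*
2. *On $\mathcal E$, $|y(v)-x(v)|=O(L^2p^{-9}\eta)$. Moreover, $\mathbf E[\mathbf 1_{\mathcal E}|y(v)-x(v)|]=O(p^{-9}\eta)$.*
3. *If $x^j_{uv}>0$, then $\Pr[\mathcal E\text{ and }j(u)=j(v)=j]\ge p^2/5$.*
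4. *If each vertex of $B(v,2)$ lies in only one sheet, then on $\mathcal E$ we have $y_e=x_e$ for all $e\ni v$.*

*Proof.* We process the four groups in turn. We maintain current weightings $w^j$, initially equal to $x^j$, and output $y=\sum_jw^j$ at the end.

**One step:** Let $U$ be the current group. Each $u\in U$ chooses one of its sheets $j$ with probability $\pi_u(j)=x^j(u)/x(u)\ge p/2$. The choices are made by Lemma 1. The vector of option $j$ has entry $w^j_{uv}/\pi_u(j)$ at coordinate $(v,j)$, for each neighbor $v$ of $u$. Put

$$\xi^j_u=\mathbf 1[j(u)=j]/\pi_u(j)$$

when $u\in U$ lies in sheet $j$, and put $\xi^j_u=1$ otherwise.

Fix a sheet and omit its index. Let $A$ be the side containing $U$, and let $B$ be the other side. For each $v\in B$ of positive load, define

$$b_v=\frac1{w(v)}\sum_{u}w_{uv}(\xi_u-1).$$

Replace each positive weight $w_{uv}$, with $u\in A$ and $v\in B$, by $w_{uv}\xi_u/(1+b_v)$. Loads in $B$ do not change. The load of $u\in A$ becomes

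$$\xi_u\Big(w(u)-\sum_vw_{uv}b_v+\sum_vw_{uv}\frac{b_v^2}{1+b_v}\Big).\tag{6}$$

**The invariant:** The *nominal load* of $v$ in sheet $j$ is $x^j(v)$ before $v$ is processed, and $x(v)\mathbf 1[j(v)=j]$ afterwards. A step thus multiplies the nominal load by $\xi^j_v$. If a nominal load is zero, so is the actual load.

We maintain that all weights are at most $8p^{-2}\eta$, and that each actual load is within $p/2$ of its nominal load. In particular, the nonzero actual loads lie in $[p/2,3]$.

**The error of a step:** Condition on a past that satisfies the invariant. By (1), the option vectors have squared norm $O(p^{-4}\eta)$, and there are at most $2/p$ options. Lemma 1 gives

$$\mathbf E\langle\psi,Y\rangle^2=O(p^{-5}\eta\|\psi\|^2).$$

In the fixed sheet, the coordinate of $Y$ at $v\in B$ is $w(v)b_v$. Hence $b_v$ is the inner product of $Y$ with a test vector of squared norm $O(p^{-2})$. Likewise, $\sum_vw_{uv}b_v$ is the inner product of $Y$ with the test vector $(w_{uv}/w(v))_v$, whose squared norm is $O(p^{-4}\eta)$. Therefore

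$$\mathbf Eb_v^2=O(p^{-7}\eta),\qquad\mathbf E\Big(\sum_vw_{uv}b_v\Big)^2=O(p^{-9}\eta^2).$$

By Lemma 1, w.h.p. all these squares are at most $O(L^2)$ times the displayed bounds. We call the step successful if this happens and its partition meets the round bound. Let $\mathcal E$ be the event that all four steps are successful.

In a successful step, $|b_v|\le1/10$. By (6), the new error at $u$ is then at most

$$\frac2p\Big(\Big|\sum_vw_{uv}b_v\Big|+2\sum_vw_{uv}b_v^2\Big).$$

This has conditional mean $O(p^{-8}\eta)$, and it is $O(L^2p^{-8}\eta)$ on success.

**Conclusion:** Earlier errors at a vertex are multiplied by at most $2/p$, and only in the step that processes that vertex. The accumulated errors thus obey both bounds in part 2, and they stay below $p/2$.

A surviving edge receives one factor in $[1,2/p]$ from each processed endpoint. It also receives at most four factors $(1+b_v)^{-1}$, whose product lies in $[1/2,2]$. This maintains the invariant and proves part 1.

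The endpoints of an edge of a sheet belong to different groups. Each step has the prescribed marginals given any successful past. The probability in part 3 is therefore at least $(p/2)^2-\Pr[\neg\mathcal E]$. This exceeds $p^2/5$, since $p/n\le\eta\le p^{20}$ forces $p\ge n^{-1/19}$.

Finally, a vertex that lies in only one sheet has $\xi=1$. Under the hypothesis of part 4, every factor applied to an edge at $v$ equals $1$. ∎

### 5.3 Completing the Cut (Proof of Lemma 2)

To use regions as sheets, we need every vertex of a region to have substantial weight inside it. The next proposition shows that this can be arranged by pruning near the boundary.

**Proposition 3.** *Let $x$ be a weighting with all loads at least $3/4$, let $S\subseteq V$, and let $\rho=L+2$. Start with all vertices within distance $\rho$ of $S$. Repeatedly delete a vertex whose weight to the remaining vertices is less than $1/4$. The final set $R_S$ contains $S$ and all its neighbors.*

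*Proof.* Let $N_j$ count the deleted vertices within distance $j$ of $S$. For $j<\rho$, all neighbors of such a vertex were present initially. It therefore has weight at least $1/2$ to vertices deleted earlier, and these are within distance $j+1$ of $S$.

On the other hand, each deleted vertex has weight at most $1/4$ to vertices deleted later. Hence $N_{j+1}\ge2N_j$. If $N_1\ge1$, then $N_\rho\ge2^{L+1}>n$, a contradiction. ∎

*Proof of Lemma 2.* The algorithm has three stages. Let $\mathcal E$ be the intersection of all the high-probability events below.

**Stage 1: Four parts.** Compute $x'$ by Lemma 3. By Hoeffding's inequality and (1), w.h.p. every vertex has $x$-weight at least $1/10$ to the neighbors with each of the four labels.

**Stage 2: Two parts.** Split $x'$ into two sheets. The first contains the edges with $\sigma_u\ne\sigma_v$. The second contains the edges with $\sigma_u=\sigma_v$ and $\tau_u\ne\tau_v$. With the label classes as groups, this is a $(2\eta,1/10)$-family. Apply Lemma 4 and call the result $x''$.

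The support of $x''$ is bipartite. The side of $v$ is $\sigma_v$ if it chose the first sheet, and $\tau_v$ if it chose the second. By Lemmas 3 and 4, on success of both stages,

$$x''\le1600\,x,\qquad|x''(v)-x(v)|=O(L^4\eta).$$

Restricted to this event, $|x''(v)-x(v)|$ has expectation $O(\eta)$. For each edge $e$, with probability at least $\frac34\cdot\frac1{500}-o(1)$, both stages succeed and $x''_e\ge x_e/2$.

**Stage 3: Small components.** Draw an independent partition by Fact 1, with $\beta=L^{-14}$. Each cluster $S$ computes the region $R_S$ of Proposition 3 for $x''$. W.h.p., any two vertices of a region are at distance $O(L^{15})$. Also w.h.p., every ball of radius $\rho$ meets at most $L$ clusters, so every vertex belongs to at most $L$ regions.

By Proposition 3, each edge has both endpoints in at least one region. Divide its weight equally among all such regions. This gives one sheet per region, in which every vertex of the region has load at least $1/(4L)$. With the two sides of $x''$ as groups, these sheets form a $(1600\eta,1/(4L))$-family. Lemma 4 applies because $\eta\le L^{-50}$. Let $y$ be its output.

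**Part 1.** The support of $y$ is contained in that of $x''$, and each of its components lies in one region. Thus $y$ is confined. Lemma 4 gives $y\le O(L^2)x$ and $|y(v)-x(v)|=O(L^{11}\eta)$. Since $y(u)\le2$, we get $\operatorname{err}(u)=O(L^{11}\eta)\le L^{12}\eta$.

**Part 2.** Call $u$ *interior* if $B(u,\rho+3)$ lies in a single cluster. By Fact 1, this fails with probability at most $2\beta(\rho+3)=O(L^{-13})$.

If $u$ is interior, every vertex of $B(u,3)$ lies in exactly one sheet of Stage 3. By part 4 of Lemma 4, $y$ then agrees with $x''$ on all edges at $u$ and at its neighbors. On $\mathcal E$, we therefore have

$$\operatorname{err}(u)\le|x''(u)-x(u)|+1600\sum_vx_{uv}|x''(v)-x(v)|+L^{12}\eta\cdot\mathbf 1[u\text{ is not interior}].$$

Each of the three terms has expectation $O(\eta)$ on $\mathcal E$.

**Part 3.** The partition is independent of the first two stages. With probability $1-o(1)$, an endpoint of $e$ is interior, and then $y_e=x''_e$ on $\mathcal E$. Hence $\Pr[\mathcal E\text{ and }y_e\ge x_e/2]\ge1/1000$, and we may take $c_1=1/1000$. ∎
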